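# Worst-Case Limits on Improving the Simplicial and Double-Simplicial Bounds for Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best simplicial and double-simplicial bounds may lie strictly below the minimum of a concave function over a polytope in $\mathbb{R}^n$. We determine how much of this gap can be closed, in the worst case, by bounds that rely on concavity alone. For each class of functions closed under nonnegative combinations, affine substitutions and addition of affine functions, and each fixed $t$, we identify a constant $\beta_t$ such that $O(n^t)$ evaluations suffice to leave only the fraction $\beta_t$ of the gap, while $o(n^{t+1})$ evaluations do no better as $n\to\infty$. For quadratic functions, $\beta_t=1/t$. In each class, either polynomially many evaluations guarantee no fixed fraction of the gap, or polynomially many linear programs close any fixed fraction smaller than 1. For polynomials of degree $d$, leaving a fixed fraction $\eta<1/24$ takes $n^{\Theta(d^2/\eta)}$ evaluations. For small $\eta$, and under the Gap Exponential Time Hypothesis, no algorithm improves the order of this exponent, even if the polynomial is given explicitly.

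**Keywords:** Concave Minimization, Simplicial Bound, Bernstein Polynomial, Worst-Case Complexity.

## 1 Introduction

At each of its nodes, a conical algorithm needs a lower bound for a problem

$$(CP_K)\qquad f^*=\min\{f(x)\mid x\in Q\},\qquad Q=K\cap P,$$

where $f:\mathbb{R}^n\to\mathbb{R}$ is concave, $P$ is a polytope with the origin $O$ in its interior, and $K$ is a cone spanned by $n$ independent vectors.

These algorithms go back to Tuy [22]. Thoai and Tuy [20] obtained a bound by enclosing $Q$ in a simplex cut from $K$ and taking the least value of $f$ at its vertices. Hansen, Jaumard, Meyer and Tuy [13] showed how to compute the best such *simplicial bound* $\gamma_S$. They then placed a second cone at a vertex of $Q$ where the optimal hyperplane supports $Q$, covered $Q$ by two simplices, and computed the best *double-simplicial bound* $\gamma_D\ge\gamma_S$. Their Proposition 6 gives a strict improvement when the support point is unique, non-degenerate and not optimal. It does not say how large the improvement is, nor what further evaluations of $f$ could bring.

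The closest quantitative results concern regular grids in a simplex. Bomze and de Klerk [5] and de Klerk, Laurent and Parrilo [10] proved that grids yield approximation schemes for polynomials over the whole simplex. De Klerk, Laurent and Sun [11] derived this from Bernstein approximation. Their error bound for the grid of order $t$ is the range of $f$ multiplied by $1/t$ for quadratic forms, and by $O(d^2/t)\binom{2d-1}{d}d^d$ in degree $d$. Bernasconi *et al.* [4] use similar sampling in quasi-polynomial algorithms.

Sampling also underlies Maurey's approximate Carathéodory theorem (see Pisier [18], Barman [3] and Tinarrage [21]) and the centroid lemmas of Inaba, Katoh and Imai [14] and Ackermann, Blömer and Sohler [1]. On the negative side, Bárány and Füredi [2] and Carl and Pajor [7] showed that polytopes with few vertices approximate a Euclidean ball poorly.

Our aim is to measure improvements against the *gap* $f^*-\gamma_S$ or $f^*-\gamma_D$, which can be far smaller than the range of $f$, and to compare all ways of choosing the evaluations. We obtain the following results for bounds that are valid for every concave function.

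- On every class of functions in the sense of Paragraph 2.1, the grid of order $t$ is asymptotically worst-case optimal among all methods using $o(n^{t+1})$ evaluations or line searches (Theorem 1). For quadratic functions, $o(n^2)$ evaluations guarantee no fixed fraction of the gap, $O(n^2)$ close one half, $o(n^3)$ guarantee no more, $O(n^3)$ close two thirds, and so on.
- A one-dimensional constant of the class decides whether polynomial effort closes almost all of the gap or, in the worst case, almost none of it (Theorems 2 and 3).
- For polynomials of degree $d$ and a small remaining fraction $\eta$, the optimal exponent of $n$ has order $d^2/\eta$ (Theorem 4).

Bounds that exploit a formula for $f$, such as the semidefinite bounds of Qu, Zeng and Lou [19], are outside this model. They are covered by the conditional Theorem 5.

The positive half of Theorem 1 is the classical Bernstein argument. To our knowledge, its converse and Theorems 2 to 5 are new.

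Section 2 defines the model and constructs the worst-case examples. Section 3 gives a linear programming procedure and derives the alternative. Section 4 treats polynomials, and Section 5 lists what remains open.

## 2 Bounds based on a limited number of probes

### 2.1 Definitions and properties

We write $\|\cdot\|$ for the Euclidean norm and $e^i$ for the unit vectors. For a set $A$ of indices, $\mathbf 1_A=\sum_{i\in A}e^i$ and $x(A)=\sum_{i\in A}x_i$.

A *cover* is a finite family of bounded $n$-simplices whose union contains $Q$. Its *value* $\gamma\le f^*$ is the least value of $f$ at their vertices. The bounds of [13] come from one or two simplices.

These simplices are allowed in [13] to be unbounded along edges on which $f$ is nondecreasing. In coordinates $\mu\ge0$ along its edges, such a simplex reads $\sum a_j\mu_j\le1$ with $a\ge0$. Replace this inequality by $\sum(a_j+\delta)\mu_j\le1+\delta R$, where $R$ bounds $\sum\mu_j$ on $Q$. As $\delta\downarrow0$, we obtain covers whose values tend to the original bound. Our positive results, which are stated for covers, thus apply to this case with an arbitrarily small loss.

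We use the following case of [13, Theorem 1].

**(SC)** *Suppose that a hyperplane supports $Q$, cuts from $K$ a simplex containing $Q$, and meets the $n$ edges of $K$ at points where $f$ has a common value smaller than $f(O)$. Then this value is $\gamma_S$.*

A *probe* selects a line and reveals the values and supergradients of $f$ at all its points. An evaluation or a $\gamma$-extension therefore costs one probe. Procedures BSB and BDSB of [13] only inspect the edges of their cones, so they use $n$ and $2n$ probes, however many iterations they perform.

The bound *certified* by a finite set $\mathcal L$ of lines is

$$LB(\mathcal L)=\inf\Big\{\min_Q\tilde f\ \Big|\ \tilde f\text{ is concave and gives the same answers as }f\text{ on }\mathcal L\Big\}.$$

Suppose that a procedure accesses $f$ through probes and returns a valid bound for every concave function. If it probes $\mathcal L$, then it returns at most $LB(\mathcal L)$, since it cannot distinguish $f$ from $\tilde f$. This holds even if it is adaptive, knows $K$ and $P$, and has unlimited computing time.

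A *class* $\mathcal F$ is a family of finite concave functions, in arbitrary numbers of variables, that contains a non-affine function and is closed under nonnegative combinations, composition with affine maps, and addition of affine functions. An example is the class $\mathcal F_d$ of concave polynomials of degree at most $d$, for even $d\ge2$.

All random vectors below have finite support, and $\overline X_t$ denotes the mean of $t$ independent copies of $X$. By concavity, $Ef(X)\le Ef(\overline X_t)\le f(EX)$. Define

$$\beta_t=\beta_t(\mathcal F)=\sup\frac{f(EX)-Ef(\overline X_t)}{f(EX)-Ef(X)},\tag{1}$$

where the supremum is over $f\in\mathcal F$ and all $X$ giving a positive denominator. Then $0\le\beta_t\le\beta_1=1$. Since averaging divides the covariance by $t$, we have $\beta_t(\mathcal F_2)=1/t$.

The *grid of order $t$* of a simplex with vertices $v^0,\dots,v^n$ consists of the $\binom{n+t}{t}$ points

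$$y^\alpha=\frac1{|\alpha|}\sum_{i=0}^n\alpha_iv^i,\qquad\alpha\in\mathbb N^{n+1},\quad|\alpha|=\sum_i\alpha_i=t.$$

### 2.2 The best fraction of the gap

The objective functions of our examples come from the following construction.

**Proposition 1** *Let $\varphi\ge0$ be a finite convex function with $\varphi(0)=0$. Let $\xi_1,\xi_2,\dots$ be independent copies of a random vector $\xi$ with $E\xi=0$ and $E\varphi(\xi)=1$. Put*

$$g(y)=E\varphi\Big(\sum_{i=1}^ny_i\xi_i\Big),\qquad\psi(r)=E\varphi(r\overline\xi_t).$$

*a) If $|B|\le s\le n$, then $g(\mathbf 1_B/s)\le E\varphi(\overline\xi_s)$.*

*b) If $|B|\le t$, then $g(y)\ge\psi(y(B))$ for all $y\in\mathbb{R}^n$.*

*c) There exist $a>0$ and $b\ge0$, independent of $n$, such that $g(y)\ge a\|y\|-b$ for all $y$.*

**Proof:**

By the conditional Jensen inequality, setting coordinates of $y$ to zero does not increase $g$. This proves a).

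It also gives $g(y)\ge E\varphi(\sum_{i\in B}y_i\xi_i)$. The function $(z_1,\dots,z_t)\mapsto E\varphi(\sum z_i\xi_i)$ is convex and symmetric, so it does not increase when all the $z_i$ are replaced by their mean. Applying this to $(y_i)_{i\in B}$, padded with zeros, proves b).

For c), choose $z$ in the support of $\xi$ with $\varphi(z)>0$, and a subgradient $p$ of $\varphi$ at $z$. Since $\varphi(0)=0$, the number $b=p\cdot z-\varphi(z)$ is nonnegative. Hence $p\cdot z>0$, and $\varphi(w)\ge(p\cdot w)^+-b$ for all $w$.

The variable $p\cdot\xi$ is centered, with second and fourth moments $m_2,m_4>0$. For $Z=\sum y_i\,p\cdot\xi_i$ we have

$$g(y)\ge\tfrac12E|Z|-b,\qquad EZ^2=m_2\|y\|^2,\qquad EZ^4\le3m_4\|y\|^4.$$

Hölder's inequality $EZ^2\le(E|Z|)^{2/3}(EZ^4)^{1/3}$ then gives c) with $a=\frac12m_2^{3/2}(3m_4)^{-1/2}$. ∎

We can now state the main result. Its negative part follows the familiar scheme of hiding a point from the queries, as in [2].

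**Theorem 1** *Let $\mathcal F$ be a class and $t\ge1$ an integer.*

*a) Let $f\in\mathcal F$, and consider a cover of $Q$ by $k$ simplices, of value $\gamma$. If the lines of $\mathcal L$ contain the at most $k\binom{n+t}{t}$ points of their grids of order $t$, then*

$$f^*-LB(\mathcal L)\le\beta_t\,(f^*-\gamma).$$

*b) For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. For all sufficiently large $n$, there are $f\in\mathcal F$ and a polytope $P$ defined by $2n+1$ inequalities such that, with $K=\mathbb{R}^n_+$, we have $f^*>\gamma_S$ and*

$$f^*-LB(\mathcal L)\ge(\beta_t-\varepsilon)(f^*-\gamma_S)\qquad\text{whenever }|\mathcal L|\le c\,n^{t+1}.\tag{2}$$

*The same holds with $\gamma_D$ in place of $\gamma_S$ in (2). Moreover, an optimal hyperplane for $\gamma_S$ supports $Q$ at a unique, non-degenerate vertex.*

**Proof:**

a) Let $x\in Q$ lie in the simplex $S$ of the cover. Let $X$ be a random vertex of $S$ whose probabilities are the barycentric coordinates of $x$. If $\tilde f$ is concave and agrees with $f$ on the grid, then by (1),

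$$\tilde f(x)\ge E\tilde f(\overline X_t)=Ef(\overline X_t)\ge(1-\beta_t)f(x)+\beta_tEf(X)\ge(1-\beta_t)f^*+\beta_t\gamma.$$

b) *Choice of the constants.* Take $f_0\in\mathcal F$ and $X$ for which the ratio in (1) has a value $\beta\ge\beta_t-\varepsilon/3$. Let $p$ be a supergradient of $f_0$ at $EX$, and put

$$\xi=X-EX,\qquad\varphi(z)=\frac{f_0(EX)+p\cdot z-f_0(EX+z)}{f_0(EX)-Ef_0(X)}.$$

Proposition 1 applies, and $\psi(1)=\beta$. Let $\lambda$ be a subgradient of the convex function $\psi$ at $1$. Since $\psi(0)=0$, we have $\lambda\ge0$.

By the law of large numbers and bounded convergence, there is an integer $s\ge2$ with $E\varphi(\overline\xi_s)\le\varepsilon/3$. Choose $\delta\in(0,1/s]$ and then $\rho>0$ such that

$$E\varphi\Big(\frac{\xi}{1+\delta}\Big)>\frac13,\qquad\delta(\lambda+b+2)\le\frac\varepsilon3,\qquad\lambda s\rho\le\delta a.\tag{3}$$

Set $c=\frac12(\rho^2/(2s))^{t+1}$. None of these constants depends on $n$.

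*The instance.* For $n>s$, choose weights $1<w_1<\dots<w_n<1+\delta$, and let

$$f=-g,\qquad P=\Big\{x\ \Big|\ -1\le x_i\le\tfrac1s\ \ (i=1,\dots,n),\ \ \sum_iw_ix_i\le1\Big\}.$$

Since $\xi$ has finite support, $f\in\mathcal F$. The set $Q$ lies in the convex hull of the points $\mathbf 1_B/s$ with $|B|\le s$. Proposition 1a) therefore gives

$$-\varepsilon/3\le f^*\le0.\tag{4}$$

For every set $A$ of $s$ indices, $Q$ contains the point $x^A=\mathbf 1_A/(s(1+\delta))$.

Maximizing $\sum x_i$ over $Q$ is a continuous knapsack problem with distinct weights. Since $w_1+\dots+w_{s-1}<s<w_1+\dots+w_s$, its unique solution has $x_i=1/s$ for $i<s$, $0<x_s<1/s$, and $x_i=0$ for $i>s$. Exactly $n$ constraints are binding there.

The optimal value $r$ lies in $[1/(1+\delta),1]$. By (SC), the hyperplane $\sum x_i=r$ is optimal, and $\gamma_S=-E\varphi(r\xi)$. By (3), this number lies in $[-1,-1/3)$. Thus

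$$0<f^*-\gamma_S\le1.\tag{5}$$

*Choice of a hidden point.* Let $|\mathcal L|\le cn^{t+1}$. For $\ell\in\mathcal L$, let $\Pi$ be the orthogonal projection on the linear span of $\ell$, and put $J_\ell=\{i\mid\|\Pi e^i\|>\rho\}$. This span has dimension at most 2, so $\sum_i\|\Pi e^i\|^2\le2$. Hence

$$|J_\ell|\le2/\rho^2,\qquad|y_i|\le\rho\|y\|\quad(y\in\ell,\ i\notin J_\ell).\tag{6}$$

A uniformly random set of $s$ indices contains more than $t$ elements of $J_\ell$ with probability at most $(|J_\ell|s/n)^{t+1}$. The sum of these probabilities over $\mathcal L$ is at most $1/2$. We may therefore fix $A$ with $|A|=s$ and $|A\cap J_\ell|\le t$ for all $\ell\in\mathcal L$.

*A function with the same answers.* Let $y\in\ell\in\mathcal L$. Proposition 1b) with $B=A\cap J_\ell$, together with (6), yields

$$g(y)\ge\beta+\lambda(y(B)-1)\ge\beta+\lambda(y(A)-1)-\lambda s\rho\|y\|.$$

Add $1-\delta$ times this inequality to $\delta$ times the inequality of Proposition 1c). By (3), the coefficient of $\|y\|$ is nonnegative. Consequently,

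$$g(y)>h(y):=(1-\delta)\big[\beta+\lambda(y(A)-1)\big]-\delta(b+1).$$

As $h$ is affine, $\tilde f=-\max\{g,h\}$ is concave. It coincides with $f$ on an open set containing all the lines of $\mathcal L$.

Since $x^A(A)\ge1-\delta$ and $\beta\le1$,

$$-LB(\mathcal L)\ge h(x^A)\ge\beta-\delta(\lambda+b+2)\ge\beta_t-2\varepsilon/3.$$

By (4), $f^*-LB(\mathcal L)\ge\max\{0,\beta_t-\varepsilon\}$. Now (2) follows from (5). The statement for $\gamma_D$ follows from $\gamma_S\le\gamma_D\le f^*$. ∎

The case $t=1$, $\mathcal F=\mathcal F_2$ shows that no fixed fraction of the gap can be guaranteed in Proposition 6 of [13]. The support point is unique and non-degenerate, yet the edges of $o(n)$ additional cones, placed anywhere, close at most the fraction $\varepsilon$ of the gap.

Branching is covered as well, because the conical algorithm of [13] probes $O(n)$ lines per cone. Started from $K$ on the instance of b), it needs $\Omega(n^t)$ cones before its overall bound leaves less than the fraction $\beta_t-\varepsilon$ of the gap.

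### 2.3 Piecewise linear functions

For piecewise linear functions, even a very small improvement can require exponentially many probes.

**Proposition 2** *Let $n\ge4$, $s=\lfloor n/2\rfloor$ and $0<\varepsilon<1$. There is an instance with $2n+1$ inequalities and piecewise linear $f$ such that $\gamma_S=0$, $f^*=1$, and $LB(\mathcal L)\le\varepsilon$ whenever $|\mathcal L|<\frac12\binom ns$.*

**Proof:**

Let $K=\mathbb{R}^n_+$ and $P=\{x\mid-1\le x_i\le1/s,\ \sum x_i\le1\}$. Let $m(x)$ be the sum of the $s-1$ largest numbers $|x_i|$. With $R=5s/\varepsilon$, define the concave function

$$f(x)=\min\{1,\,s(1-m(x))\}-R\,(\|x\|_1-1)^+.$$

Then $f=1$ on $Q$ and $f(e^i)=0$, so $\gamma_S=0$ by (SC).

For $|A|=s$, let $h_A(x)=\varepsilon+R(1-x(A))$ and $Z_A=\{x\mid h_A(x)\le f(x)\}$. A point $y\in Z_A$ satisfies

$$\varepsilon+R\big(\max\{1,\|y\|_1\}-y(A)\big)\le\min\{1,\,s(1-m(y))\}.$$

It follows that $m(y)\le1-5/R$, that $y(A)\ge1-1/R$, and that $\|y\|_1-y(A)\le1/R$. Hence

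$$y_i\ge y(A)-m(y)\ge4/R\quad(i\in A),\qquad|y_i|\le1/R\quad(i\notin A).$$

No line meets three of the sets $Z_A$. Otherwise, the middle one of three such points, say $y\in Z_A$, could be written $(1-u)y'+uy''$ with $0\le u\le1/2$ and $y'\in Z_{A'}$, $A'\ne A$. For $i\in A'\setminus A$, this would give $y_i\ge2/R-1/(2R)>1/R$.

Some closed set $Z_A$ is therefore missed by all the lines. The function $\min\{f,h_A\}$ gives the same answers as $f$, and it takes the value $\varepsilon$ at $\mathbf 1_A/s\in Q$. ∎

## 3 Improving the bounds by linear programming

Theorem 1a) shows that the grid carries enough information, but extracting it in that way means minimizing a polynomial over a polytope. We now obtain a somewhat weaker bound by linear programming.

### 3.1 Profiles

A *profile* of $\mathcal F$ is a function $\varphi:\mathbb{R}\to[0,\infty)$ with $-\varphi\in\mathcal F$, $\varphi(0)=0$ and $\varphi(1)=1$. Profiles are obtained by restricting a member of $\mathcal F$ to a line, subtracting it from a tangent, and rescaling. Taking suprema over all profiles, define

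$$\kappa(r)=\sup\frac{\varphi(r)}{r}\quad(0<r\le1),\qquad\Lambda(r)=\sup\big[\varphi(r)+(1-r)\varphi'_+(r)\big]\quad(0<r<1).$$

By convexity, both quantities lie in $[0,1]$.

**Proposition 3** *For every class:*

*a) $\beta_t\ge\kappa(1/t)$.*

*b) If $\kappa(1/2)=1$, then $\kappa(r)=1$ for $0<r\le1/2$.*

*c) If $\kappa(1/2)\le2^{-\nu}$ with $\nu>0$, then $\Lambda(r)\le2(4r)^\nu$ for $0<r\le1/2$.*

**Proof:**

a) Let $\varphi$ be a profile and $m=\lim_{\delta\downarrow0}\varphi(-\delta)/\delta\ge0$. Let $X=1$ with probability $\delta/(1+\delta)$, and $X=-\delta$ otherwise. Then $EX=0$ and, as $\delta\downarrow0$,

$$E\varphi(X)=\delta(m+1)+o(\delta),\qquad E\varphi(\overline X_t)=\delta\big(m+t\varphi(1/t)\big)+o(\delta).$$

Since $t\varphi(1/t)\le1$, the limit of the ratio is at least $t\varphi(1/t)$.

b) Convexity at the points $r$, $1/2$ and $1$ gives $\varphi(r)\ge(2-2r)\varphi(1/2)-(1-2r)$. The right-hand side tends to $r$ when $\varphi(1/2)$ tends to $1/2$.

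c) If $u>0$ and $\varphi(u)>0$, then $v\mapsto\varphi(uv)/\varphi(u)$ is a profile. Thus halving $u$ multiplies the nondecreasing function $\varphi(u)/u$ by at most $2^{-\nu}$. Starting from $u=1$, we get $\varphi(u)/u\le(2u)^\nu$ on $(0,1]$. Since $\varphi(r)\le r\varphi'_+(r)$,

$$\varphi(r)+(1-r)\varphi'_+(r)\le\varphi'_+(r)\le\varphi(2r)/r\le2(4r)^\nu.\qquad∎$$

### 3.2 Procedure

Tangent planes overestimate $f$, so minimizing them does not give a lower bound. The procedure corrects this by a factor $\theta$, which it computes from the grid. The correction leaves out one vertex at a time, a device borrowed from the stability analysis of learning algorithms [6].

Let $t\ge2$. Consider a cover of value $\gamma$, and one of its simplices $S$ that meets $Q$, with vertices $v^0,\dots,v^n$.

**Procedure GB**

**Step 1 (Computing tangents):** For each $\alpha$ with $|\alpha|=t-1$, take a supergradient $p^\alpha$ of $f$ at $y^\alpha$, and set $T_\alpha(x)=f(y^\alpha)+p^\alpha\cdot(x-y^\alpha)$.

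**Step 2 (Solving linear programs):** Compute $U=\min_{|\alpha|=t-1}\ \min\{T_\alpha(x)\mid x\in Q\cap S\}$.

**Step 3 (Computing the correction):** For each $\alpha$ with $|\alpha|=t$, compute

$$c_\alpha=\sum_{i:\,\alpha_i>0}\frac{\alpha_i}{t}\,T_{\alpha-e^i}(v^i).$$

Let $\theta$ be the largest number in $[0,1]$ such that $f(y^\alpha)-\gamma\ge\theta(c_\alpha-\gamma)$ for all these $\alpha$.

**Step 4 (Bounding):** Return $\gamma+\theta(U-\gamma)$.

The value $\theta=0$ is always admissible in Step 3. Let $\gamma_t$ be the least value returned over the simplices that meet $Q$. For fixed $t$, each simplex requires $O(n^t)$ evaluations of $f$ or of a supergradient, and $O(n^{t-1})$ linear programs.

**Theorem 2** *Let $t\ge2$. For every concave $f$, we have $\gamma_t\le f^*$. If $f$ belongs to a class $\mathcal F$, then*

$$f^*-\gamma_t\le\Lambda(1/t)\,(f^*-\gamma).$$

*Consequently, $\beta_t\le\Lambda(1/t)$.*

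**Proof:**

Let $x\in Q\cap S$. Draw independent vertices $X_1,\dots,X_t$ of $S$ with mean $x$. Let $\alpha$ count the draws of each vertex, and let $\alpha(j)$ be the count with the $j$th draw omitted. Then

$$c_\alpha=\frac1t\sum_{j=1}^tT_{\alpha(j)}(X_j).$$

Since $X_j$ is independent of $\alpha(j)$ and the tangents are affine, $Ec_\alpha=E\,T_{\alpha(1)}(x)\ge U$. Concavity and Step 3 give

$$f(x)\ge Ef(y^\alpha)\ge\gamma+\theta(U-\gamma).$$

This proves that $\gamma_t\le f^*$.

Now let $f\in\mathcal F$, $r=1/t$ and $\sigma=1-\Lambda(r)$. Since $U\ge f^*\ge\gamma$, it suffices to prove that $\theta\ge\sigma$.

Fix $\alpha$ with $|\alpha|=t$, and an affine function $T\ge f$ with $T(y^\alpha)=f(y^\alpha)$. For an index $i$ with $\alpha_i>0$, put

$$z(u)=y^{\alpha-e^i}+u\,(v^i-y^{\alpha-e^i}),\qquad\varphi(u)=(T_{\alpha-e^i}-f)(z(u)).$$

Note that $z(r)=y^\alpha$ and $z(1)=v^i$. Either $\varphi$ vanishes on $[0,1]$, or $\varphi/\varphi(1)$ is a profile. The affine function $u\mapsto(T_{\alpha-e^i}-T)(z(u))$ lies below $\varphi$ and touches it at $r$. In both cases, therefore,

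$$(T_{\alpha-e^i}-T)(v^i)\le\varphi(r)+(1-r)\varphi'_+(r)\le\Lambda(r)\varphi(1).$$

Equivalently,

$$(T-f)(v^i)\ge\sigma\,(T_{\alpha-e^i}-f)(v^i).$$

Average these inequalities with the weights $\alpha_i/t$. Writing $\overline f=\sum_i(\alpha_i/t)f(v^i)\ge\gamma$, we obtain $f(y^\alpha)-\overline f\ge\sigma(c_\alpha-\overline f)$. Adding $\overline f-\gamma\ge\sigma(\overline f-\gamma)$ shows that $\sigma$ is admissible in Step 3.

Finally, apply the procedure to the optimal simplex of the instance of Theorem 1b). For large $n$ it uses fewer than $cn^{t+1}$ probes. Hence $\beta_t-\varepsilon\le\Lambda(1/t)$ for every $\varepsilon\in(0,1)$. ∎

### 3.3 An alternative

The next result resembles Pisier's theorem [17] that a Banach space either contains $\ell_1^n$ uniformly or has nontrivial type.

**Theorem 3** *Every class $\mathcal F$ falls under exactly one of the following cases.*

*a) $\kappa(1/2)=1$. For all fixed $q$ and $\varepsilon\in(0,1)$, and all large $n$, there is an instance with $f\in\mathcal F$, $2n+1$ inequalities and $f^*>\gamma_S$ on which no set of at most $n^q$ lines certifies more than $\gamma_S+\varepsilon(f^*-\gamma_S)$.*

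*b) $\kappa(1/2)<1$. There is $\nu>0$ such that, for every instance with $f\in\mathcal F$, every cover and every $t\ge2$, procedure GB leaves at most the fraction $2(4/t)^\nu$ of the gap $f^*-\gamma$.*

**Proof:**

In case a), Proposition 3a) and b) give $\beta_t=1$ for all $t$, and we apply Theorem 1b) with $t\ge q$. In case b), combine Proposition 3c) with Theorem 2. ∎

Any class containing a non-differentiable function falls under a). Indeed, it has a profile with $\varphi'_+(0)>0$, and then $\varphi(u/2)/\varphi(u)\to1/2$ as $u\downarrow0$. This applies to the class generated by the test function of [13], which is built from two Euclidean distances.

Smoothness is not sufficient for b). A class containing $-e^x$ falls under a), as one sees by rescaling $e^{-u}-1+u$ with $u\to\infty$.

## 4 Concave polynomials

In this section, $d\ge2$ is even and $\tau=d(d+2)/4$.

### 4.1 Number of probes

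Part a) of the next proposition is an inequality of Lukács [15]. We recall its proof because we need the extremal polynomial.

**Proposition 4** *a) If $w$ is a polynomial of degree at most $d-1$ that is nonnegative on $[0,1]$, then $\max_{[0,1]}w\le\tau\int_0^1w$.*

*b) The class $\mathcal F_d$ has a profile $\varphi_d$ with rational coefficients such that*

$$\varphi_d''(u)\ge\tau\big(1-2(d-1)^2u\big)\qquad(0\le u\le1).\tag{7}$$

**Proof:**

The Lobatto quadrature rule on $[0,1]$ with $d/2+1$ nodes is exact up to degree $d-1$ (see [9]). Its weights are positive, and they equal $1/\tau$ at the two endpoints. Its interior nodes are the zeros of the derivative $q$ of the shifted Legendre polynomial of degree $d/2$.

Applying the rule on $[0,u]$ and on $[u,1]$ gives $\int_0^1w\ge uw(u)/\tau+(1-u)w(u)/\tau$. This proves a).

Let $\varphi_d''$ be a positive multiple of $q^2$, with $\varphi_d(0)=\varphi_d'(0)=0$ and $\varphi_d(1)=1$. The polynomial $w=(1-u)\varphi_d''$ has integral 1 and vanishes at every node except $0$. Hence $w(0)=\tau$, which is its maximum on $[0,1]$ by a).

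Markov's inequality, $\max|w'|\le2(\deg w)^2\max|w|$ on $[0,1]$, gives $w(u)\ge\tau(1-2(d-1)^2u)$. Since $\varphi_d''\ge w$ on $[0,1]$, (7) follows. ∎

**Theorem 4** *For the class $\mathcal F_d$ and all $t\ge2$,*

$$\frac1{24}\min\Big\{1,\frac{d^2}{t}\Big\}\le\beta_t\le\Lambda(1/t)\le\frac{d(d+2)}{4t}.$$

*For fixed $d$ and $t\to\infty$,*

$$\beta_t=\frac{d(d+2)}{8t}+O(t^{-2}).$$

**Proof:**

For a profile $\varphi$, let $w=(1-u)\varphi''$. Since $\varphi(0)=\varphi'(0)=0$, we have $\int_0^1w=1$ and $\varphi(r)+(1-r)\varphi'(r)=\int_0^rw$. Proposition 4a) gives $\Lambda(r)\le\tau r$, and $\beta_t\le\Lambda(1/t)$ by Theorem 2.

Integrating (7) twice and using Proposition 3a), we get

$$\beta_t\ge t\varphi_d(1/t)\ge\frac{\tau}{2t}\Big(1-\frac{2(d-1)^2}{3t}\Big).\tag{8}$$

Let $d'\le d$ be the largest even integer with $(d'-1)^2\le t$. Since $\mathcal F_{d'}\subseteq\mathcal F_d$, inequality (8) for $d'$ gives $\beta_t\ge d'(d'+2)/(24t)$. If $d'=d$, this is at least $d^2/(24t)$. Otherwise $(d'+1)^2>t$, so $d'(d'+2)\ge t$ and the bound is at least $1/24$.

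In view of (8), it remains to prove $\beta_t\le\tau/(2t)+O(t^{-2})$. Given a function and a random vector in (1), normalize them to $\varphi$ and $\xi$ as in the proof of Theorem 1b). The ratio in (1) is then $E\varphi(\overline\xi_t)$. Write $\varphi=H_2+\dots+H_d$, with $H_j$ homogeneous of degree $j$.

Expand $EH_j(\overline\xi_t)$ multilinearly, and group the terms according to which indices coincide. A pattern with $m$ distinct indices has coefficient $t^{-j}\,t(t-1)\cdots(t-m+1)$. Its expectation is zero if some index occurs only once, so only patterns with $m\le j/2$ contribute. For $j\ge3$, these involve only the powers $t^{-2},\dots,t^{-(j-1)}$. Hence

$$E\varphi(\overline\xi_t)=\frac{EH_2(\xi)}{t}+\frac{a_2}{t^2}+\dots+\frac{a_{d-1}}{t^{d-1}},$$

with coefficients independent of $t$. This polynomial in $1/t$ takes values in $[0,1]$ for $t=1,\dots,d$. By interpolation, its coefficients are bounded in terms of $d$ alone.

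Finally, apply Proposition 4a) at $u=0$ to $w(u)=(1-u)\frac{d^2}{du^2}\varphi(uz)$. This gives $2H_2(z)\le\tau\varphi(z)$ for every $z$, and so $EH_2(\xi)\le\tau/2$. ∎

Fix $\eta<1/24$. By Theorems 1 and 4, the least exponent $q$ for which $O(n^q)$ probes always leave at most the fraction $\eta$ of the gap satisfies

$$\frac{d^2}{24\eta}\le q\le\frac{d(d+2)}{4\eta}+1.$$

For fixed $d$ and $\eta\to0$, it is asymptotic to $d(d+2)/(8\eta)$.

### 4.2 Computing time

An algorithm that is given the polynomial explicitly needs no probes. We show that it faces an exponent of the same order under the *Gap Exponential Time Hypothesis* of Dinur [12] and Manurangsi and Raghavendra [16]:

**(Gap-ETH)** *There exist $c_0,\varepsilon_0>0$ such that no algorithm running in time $O(2^{c_0M})$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\varepsilon_0M$ clauses.*

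The reduction groups clauses into blocks, as is customary in parameterized complexity (see, e.g., [8]).

**Theorem 5** *Assume Gap-ETH. There exist $c,\eta_0>0$ such that, for every fixed even $d\ge2$ and $\eta\in(0,\eta_0]$, no algorithm running in time $O(I^{cd^2/\eta})$ computes, for every rational instance with $f\in\mathcal F_d$, a number $\hat\gamma$ satisfying*

$$0\le f^*-\hat\gamma\le\eta\,(f^*-\gamma_S).$$

*Here $I$ is the input length, and $f$ is given as a sum of concave univariate polynomials of linear forms.*

**Proof:**

Put $c=c_0\varepsilon_0/10^4$, $\eta_0=\min\{c,\varepsilon_0/1600\}$ and $k=\lfloor\tau\varepsilon_0/(100\eta)\rfloor$. Then $k\ge4d^2$ and $k\ge d^2\varepsilon_0/(800\eta)$.

By (7), $\varphi_d''\ge\tau/2$ on $[0,1/k]$. On this interval, $\varphi_d(u)-\tau u^2/4$ is therefore convex, nondecreasing and zero at $0$. It follows that, for $p,q\ge0$ with $p+q\le1/k$,

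$$\varphi_d(p)+\varphi_d(q)\le\varphi_d(1/k)-\frac\tau4\Big(\frac1{k^2}-p^2-q^2\Big).\tag{9}$$

*The instance.* Take a formula with $M\ge k$ clauses of three literals each, repetitions being allowed. Split the clauses into $k$ nonempty blocks of size at most $2M/k$.

Introduce a coordinate $x_{j\sigma}$ for each block $j$ and each assignment $\sigma$ of its variables that satisfies its clauses. If some block has no such assignment, the formula is unsatisfiable and we stop. There are $n\le k2^{6M/k}$ coordinates.

For a variable $v$ of block $j$, let $p_{jv}$ and $q_{jv}$ be the sums of the $x_{j\sigma}$ over the assignments making $v$ true and false, respectively. Let $K=\mathbb{R}^n_+$, and define $P$ by

$$x_{j\sigma}\ge-1,\qquad\sum_\sigma x_{j\sigma}\le\frac1k,\qquad(p_{jv}-q_{jv})-(p_{j'v}-q_{j'v})\le\frac1k,$$

the last inequality being imposed whenever $v$ occurs in both $j$ and $j'$. Let $-f$ be the sum of $\varphi_d(p_{jv})+\varphi_d(q_{jv})$ over the $3M$ occurrences of literals.

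The set $Q$ lies in the simplex with vertices $O,e^1,\dots,e^n$. Since $f(O)=0$ and $f(e^i)\ge-6M/k$,

$$\eta\,(f^*-\gamma_S)\le\frac{6M\eta}{k}\le\frac{6}{100}\cdot\frac{\tau\varepsilon_0M}{k^2}.\tag{10}$$

*The two cases.* If the formula is satisfiable, put mass $1/k$ on the restriction of a satisfying assignment to each block. Together with (9), this shows that $f^*=-3M\varphi_d(1/k)$.

Suppose instead that every assignment violates at least $\varepsilon_0M$ clauses, and let $x\in Q$. Call an occurrence *firm* if $|p_{jv}-q_{jv}|>1/(2k)$. By the constraints, $p_{jv}-q_{jv}$ has the same sign at all firm occurrences of $v$. Choose an assignment that follows these signs.

Each clause that it violates has an occurrence that is not firm. To see this, sum over the three literals the mass making the literal true minus the mass making it false. If all three occurrences were firm, the sum would be less than $-3/(2k)$. But every $\sigma$ in the block satisfies the clause, so the sum is at least $-\sum_\sigma x_{j\sigma}\ge-1/k$.

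An occurrence that is not firm has $p_{jv}^2+q_{jv}^2\le5/(8k^2)$. By (9),

$$f^*\ge-3M\varphi_d(1/k)+\frac{3}{32}\cdot\frac{\tau\varepsilon_0M}{k^2}.$$

Since $3/32>6/100$, (10) shows that $\hat\gamma$ distinguishes the two cases.

*The running time.* The input length and the time needed to build the instance are at most $2^{12M/k}$ times a polynomial in $M$. As $cd^2/\eta\ge1$, the total time would be at most a polynomial in $M$ times

$$2^{12cd^2M/(k\eta)}\le2^{9600cM/\varepsilon_0}=2^{0.96c_0M}.$$

This contradicts Gap-ETH. ∎

Conversely, when a rational cover is part of the input, procedure GB with $t=\lceil\tau/\eta\rceil$ leaves at most the fraction $\eta$ of its gap and runs in time $I^{O(d^2/\eta)}$.

## 5 Conclusions

For bounds that rely on concavity alone, the worst-case improvement over the simplicial and double-simplicial bounds is governed by the constants $\beta_t$. It can change only when the number of probes passes an integer power of $n$. The double-simplicial bound lies below the first threshold, which is of order $n^2$. These are worst-case statements in large dimension, and they are compatible with the gains observed in [13] for $n=7$.

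Several questions remain. We do not know whether the exact fraction $\beta_t$ can be reached on every class in polynomial time with $O(n^t)$ probes. For polynomials of fixed degree, our guarantee for procedure GB is asymptotically twice $\beta_t$. The behavior at the thresholds, with a fixed multiple of $n^t$ probes, is also undetermined. Lastly, procedure GB has not been tested numerically. Its case $t=2$ needs only $n+1$ linear programs per simplex and would be the natural one to try in a conical algorithm.
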